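# Optimally Weighted Sliding-Window Kiefer-Wolfowitz Has Regret Θ(ln L/√L) per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding-window Kiefer-Wolfowitz (KW) algorithm plays a fixed point plus a weighted sum of its last $L$ gradient estimates. We ask which weights are best. If the reward function changes in a fraction $\delta$ of the rounds, the best weights give regret of order $\ln L/\sqrt L+\delta^{1/3}$ per round, while the best monotone weights give $L^{-2/5}+\delta^{1/3}$. For a quadratic of known curvature we find the exact optimal weights for every $L$. For noiseless quadratics with condition number $\kappa$, the least attainable error is $\exp(-(1+o(1))\sqrt{2gL})$, where $g=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

## I. Introduction

A learner whose reward function changes over time has good reason to discard old data. Singh and Banerjee [1] propose to do this in the KW algorithm by adding only the last $L$ gradient steps to the initial point.

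This kind of forgetting is delicate. The learner keeps its gradients but not the points where they were measured. Near the maximizer the gradients are almost pure noise, so the window loses track of the maximizer exactly when the learner is doing well. The weights must amplify a weak signal without amplifying the noise or destabilizing the iteration. This paper determines how well they can do so.

## II. Kiefer-Wolfowitz Algorithm with a Weighted Window

Let $\mathcal D\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $K$. Fix $x_0\in\mathcal D$ and a width $c\in(0,1]$. In round $s$ the learner obtains noisy values $\hat f_s$ of a function $f_s$ and forms the KW estimate [2]
$$Y_s(i)=\frac{\hat f_s(X_s+c\mathbf e_i)-\hat f_s(X_s-c\mathbf e_i)}{2c},\qquad i=1,\dots,d .$$
With $Y_s=0$ for $s\le0$, the actions are
$$X_s=x_0+\sum_{k=1}^L w_kY_{s-k}.\tag{1}$$
The weights are real numbers unless we explicitly allow real $d\times d$ matrices. They are *monotone* if $w_1,\dots,w_L$ is nonincreasing or nondecreasing. The weights of [1] are a power of the position in the window, so they are monotone. We keep $c$ constant, since a measurement is taken once and its width cannot depend on its age.

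Write $W(z)=\sum_k w_kz^k$. Power series act on sequences with $z$ as the unit delay. A polynomial is *stable* if it has no zero in the closed unit disc, and $\langle\cdot\rangle$ denotes the mean over the unit circle.

## III. Past Works and Contributions

The closest work is [1]. Its Lemma 3 asserts a mean squared error of $O(1/\sqrt L)$, by treating the window as a fresh run of KW. However, the stored gradients were measured along the actual trajectory, and not along that fresh run. Theorem 4 below shows that no weights in (1) achieve this bound.

With full information, Schneider and Vodrahalli [3] obtain regret $\Theta(1/\sqrt L)$ per round from a time-invariant rule with recall $L$. Their observations do not depend on the actions. The sliding-window gradient method of [4] uses the window to form an increment, so its iterate still depends on the whole past. Without a window, regret $\tilde O(\sqrt\delta)$ per round is attainable for strongly concave rewards [5]. We show that no weighting of (1) matches this.

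The view of gradient methods as feedback loops, and their analysis by the small-gain argument, is standard [6]. The link between quadratic optimization and Tannenbaum's gain-margin problem appears in [7], [8]. These works study methods containing an accumulator, which is necessary for exact convergence, and obtain the rate $e^{-g}$ per step. A window has no accumulator. We also use the Szegő recursion [9], Fejér's kernel, and Dolph's Chebyshev window [10].

To our knowledge, the weights in (1) have not been optimized before. We obtain:

1. the exact optimal window for a known quadratic (Theorem 1);
2. the sharp error exponent for unknown curvature without noise (Theorem 2);
3. explicit windows for time-varying, possibly non-concave functions, with matching lower bounds (Theorems 3 and 4).

## IV. Regret under Non-Stationarity

The functions $f_1,f_2,\dots$ are fixed in advance from a class $\mathcal C$, and $\theta_s$ maximizes $f_s$. Let $\Delta_T$ be the number of episodes of constant $f_s$ up to time $T$. For $\delta\in[0,1]$ put
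$$\mathcal R(T)=\mathbb E\sum_{s=1}^T\big(f_s(\theta_s)-f_s(X_s)\big),\qquad \mathcal R_\delta(w,c)=\limsup_{T\to\infty}\ \sup_{\Delta_T\le1+\delta T}\frac{\mathcal R(T)}T .$$
The supremum is over the admissible functions and noise laws. Throughout, $\xi_s=X_s-\theta_s$ and $\phi_s=x_0-\theta_s$ for $s\ge1$, and all sequences vanish for $s\le0$.

## V. Assumptions on the Function Class $\mathcal C$

Fix $0<K_1<K_2$ and $\sigma>0$, and let $\kappa=K_2/K_1$. As in [1], the recursion has no projection, so we take the functions to be defined on $\mathbb R^d$.

**Condition 1.** Each $f\in\mathcal C$ has a maximizer $\theta\in\mathcal D$, and $(x-\theta)^\top\nabla f(x)\le-K_1\|x-\theta\|^2$ for all $x$.

**Condition 2.** The gradient $\nabla f$ is $K_2$-Lipschitz.

**Condition 3.** Given the earlier rounds, each measurement error has mean zero and variance at most $\sigma^2$.

The class $\mathcal C$ consists of all functions satisfying Conditions 1 and 2. As in Lemma 3 of [1], there is no uniform bound on third derivatives. The conditions imply
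$$\tfrac{K_1}2\|x-\theta\|^2\le f(\theta)-f(x)\le\tfrac{K_2}2\|x-\theta\|^2,\tag{2}$$
$$Y_s=\nabla f_s(X_s)+b_s+Z_s,\qquad \|b_s\|^2\le dK_2^2c^2,\qquad \mathbb E\|Z_s\|^2\le d\sigma^2/c^2,\tag{3}$$
where $Z_s$ is a martingale difference sequence. Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal D,d,K_1,K_2,\sigma$.

## VI. Two Families of Windows

### A. Windows with constant reflection coefficients

We use the following classical fact [9, Ch. 1]. A real polynomial $P$ of degree at most $n$ with $P(0)=1$ is stable if and only if $P=P_n$, where
$$P_0=1,\qquad P_k(z)=P_{k-1}(z)+\rho_kz^kP_{k-1}(1/z),\qquad -1<\rho_k<1.\tag{4}$$
The reflection coefficients $\rho_k$ are unique, $\rho_k$ is the coefficient of $z^k$ in $P_k$, and
$$P(1)=\prod_k(1+\rho_k),\qquad \langle|P|^{-2}\rangle=\prod_k(1-\rho_k^2)^{-1}.\tag{5}$$
Constant coefficients give the Geronimus polynomials. Accordingly, the *Geronimus window* with parameters $(a,\rho)$ is defined by $1+aW=P_L$ with $\rho_k\equiv\rho$.

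### B. Products of triangular windows

Let $a=K_2^2/K_1$ and $\eta=1/(4\kappa^2)$. Choose integers $m\ge0$, $n\ge10$ and a number $\beta>0$ with
$$(m+1)n\le L,\qquad \frac{20m}{\eta n}\le\beta\le\frac12 .\tag{6}$$
The *product window* is defined by
$$1+aW=(1+\beta\Phi)\Big(1+\frac{10}n\Phi\Big)^m,\qquad \Phi(z)=\sum_{k=1}^n\Big(1-\frac kn\Big)z^k .\tag{7}$$
For $m=0$ its weights are triangular, and hence monotone.

### C. Trade-off in choosing the weights

Let $f_s(x)=-\frac a2\|x-\theta_s\|^2$ for some $a>0$, with independent $N(0,\sigma^2)$ errors, and allow matrix weights. Put
$$P=I+aW,\qquad P^{-1}=\sum_{k\ge0}h_kz^k,\qquad V=\frac1d\sum_{k\ge1}\|h_k\|_F^2,\qquad v=\frac{d\sigma^2}{2a^2c^2}.$$
Since $Y=-a\xi+Z$ and $\xi=\phi+WY$,
$$\xi=P^{-1}\phi+(I-P^{-1})Z/a.\tag{8}$$
Suppose that $\theta_s\equiv\theta$. If $\det P$ is not stable, then $P^{-1}$ has a pole in the closed disc, so $V=\infty$ and $\mathbb E\|\xi_s\|^2\to\infty$. Otherwise,
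$$\lim_{s\to\infty}\mathbb E\|\xi_s\|^2=\|P(1)^{-1}(x_0-\theta)\|^2+vV.\tag{9}$$
Thus a good window has large $P(1)$ and small $V$. For scalar weights we treat $P$ as a scalar, and $1+V=\langle|P|^{-2}\rangle$.

## VII. Results for the Stationary Case, $f_s\equiv f$

**Lemma 1.** (a) Let $P=P_n$ be as in (4), and define $\rho\in[0,1)$ by $(1-\rho^2)^{-n}=\langle|P|^{-2}\rangle$. Then $P(1)\le(1+\rho)^n$, with equality if and only if $\rho_k\equiv\rho$.

(b) If a real polynomial $F$ of degree at most $n$ satisfies $\langle\ln^+|F|\rangle\le\tau$, then $\ln|F(1)|\le\tau+\sqrt{2n\tau}$.

*Proof.* (a) The function $\psi(t)=\ln(1+\sqrt{1-e^{-t}})$ is strictly concave. With $t_k=-\ln(1-\rho_k^2)$ we have $\ln(1+\rho_k)\le\psi(t_k)$, with equality exactly when $\rho_k\ge0$. Apply (5) and Jensen's inequality.

(b) Fix $j\ge1$. By the Fejér–Riesz theorem, there is a real stable $Q$ of degree at most $jn$ with $Q(0)>0$ and $|Q|^2=1+|F|^{2j}$ on the circle. The mean value property gives
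$$M:=2\ln Q(0)\le\ln2+2j\tau .$$
The polynomial $P=Q/Q(0)$ satisfies $\langle|P|^{-2}\rangle\le e^M$. Its parameter $\rho$ in (a) therefore satisfies $jn\rho^2\le M$, and $\ln P(1)\le jn\rho\le\sqrt{jnM}$. Hence
$$j\ln|F(1)|\le\ln Q(1)\le M/2+\sqrt{jnM}.$$
Divide by $j$ and let $j\to\infty$. ∎

### A. Known curvature

**Theorem 1.** In the setting of (9), let $D=\|x_0-\theta\|>0$, and let $\rho\in(0,1)$ be the unique solution of
$$\frac{\rho}{1-\rho}\Big(\frac{1+\rho}{1-\rho}\Big)^L=\frac{D^2}{v}.\tag{10}$$
The Geronimus window $(a,\rho)$ is the unique minimizer of $\lim_s\mathbb E\|X_s-\theta\|^2$ over $w\in\mathbb R^L$. The minimum is
$$v\left[\frac1{(1-\rho)(1-\rho^2)^L}-1\right],$$
which is $(1+o(1))\,v\ln^2L/(4L)$ as $L\to\infty$ with $D$ and $v$ fixed.

*Proof.* By (9) and Lemma 1(a), a Geronimus window is the unique best window for each value of $V$. It remains to minimize
$$D^2(1+\rho)^{-2L}+v\big((1-\rho^2)^{-L}-1\big)$$
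over $[0,1)$. This function is strictly convex, and its derivative vanishes exactly at (10). Substitution gives the minimum. At $\rho=t\ln L/L$ the left side of (10) is $L^{2t-1+o(1)}$. Hence $\rho\sim\ln L/(2L)$, and the minimum is asymptotic to $vL\rho^2$. ∎

The end weights are given by $aw_1=\rho+(L-1)\rho^2$ and $aw_L=\rho$, so both are $L^{-1+o(1)}$. The average weight is $L^{-1/2+o(1)}$. The optimal window thus gives far more weight to gradients of intermediate age than to the newest one.

### B. Unknown curvature without noise

Suppose that measurements are exact and that $f(x)=-\frac12(x-\theta)^\top A(x-\theta)$, with $K_1I\preceq A\preceq K_2I$. Define
$$\varepsilon_L=\inf_{w\in\mathbb R^L}\ \sup_{A,\ \theta\ne x_0}\ \limsup_{s\to\infty}\frac{\|X_s-\theta\|}{\|x_0-\theta\|},\qquad g=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Chebyshev iteration reaches relative error $1/\cosh(gL)$ after $L$ gradients. A sliding window does much worse, however long it runs.

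**Theorem 2.** As $L\to\infty$, $\ \varepsilon_L=\exp\big(-(1+o(1))\sqrt{2gL}\big)$.

*Proof.* Along an eigenvector of $A$ with eigenvalue $a$, the relative errors are the Taylor coefficients of $1/((1-z)(1+aW))$. If $1+aW$ is stable, they tend to $1/(1+aW(1))$. If they are bounded, then $1+aW$ has no zero in the open disc, and by Abel summation the upper limit of their moduli is at least $1/|1+aW(1)|$. Put
$$F=\frac{2K_1K_2W+K_1+K_2}{K_2-K_1}.$$
Windows correspond to real polynomials $F$ of degree at most $L$ with $F(0)=\cosh g$. Moreover, $1+aW(z)=0$ for some $a\in[K_1,K_2]$ exactly when $F(z)\in[-1,1]$.

*Lower bound.* If the worst-case error is finite, then $F$ omits $[-1,1]$ on the open disc. The Green function $G(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ is continuous, is harmonic off $[-1,1]$, and is at least $\ln^+|\zeta|$. Therefore
$$\langle\ln^+|F|\rangle\le\langle G\circ F\rangle=G(F(0))=g .$$
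Lemma 1(b) gives $|F(1)|\le e^{g+\sqrt{2gL}}$, so $\varepsilon_L\gtrsim e^{-\sqrt{2gL}}$.

*Upper bound.* We construct a polynomial $R$ with $|R|>1$ on the disc and $R(1)$ large. We then approximate $(R+1/R)/2$ by a polynomial without increasing the degree.

*Step 1: the polynomial $R$.* Fix $\tau\in(0,g)$ and let $L$ be large. Put $\alpha=\sqrt{2\tau/L}$ and
$$t(\omega)=\mathrm T_L\big(\cos(\omega/2)/\cos\alpha\big),$$
where $\mathrm T_L$ is the Chebyshev polynomial. Then $t^2$ is a cosine polynomial of degree $L$, and $|t|\le1$ for $2\alpha\le|\omega|\le\pi$. For $|\omega|\le2\alpha$, the inequality $\operatorname{arccosh}x\le\sqrt{x^2-1}$ gives
$$\ln t(\omega)\le L\sqrt{\alpha^2-\omega^2/4}\,/\cos\alpha .$$
Integration yields $\langle\ln^+|t|\rangle\le\tau/\cos\alpha$. Also $t(0)\ge e^{L\alpha}/2$, because $\operatorname{arccosh}(\sec\alpha)\ge\alpha$.

Let $Q$ be real and stable, of degree at most $L$, with $Q(0)>0$ and $|Q(e^{i\omega})|^2=1+(g-\tau)t(\omega)^2$. Then
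$$\ln Q(0)\le(g-\tau)/2+\tau/\cos\alpha ,$$
so $\lambda:=e^g/Q(0)\ge e^{(g-\tau)/4}>1$ for large $L$. Set
$$r=1-L^{-2/3},\qquad R(z)=\lambda Q(rz).$$
We have $R(0)=e^g$, and $|R|\ge\lambda$ on the closed disc. Factoring $Q$ and using $|1-r\zeta|\ge r|1-\zeta|$ for $|\zeta|\le1$, we obtain
$$\ln R(1)\ge L\ln r+\ln Q(1)\ge\sqrt{2\tau L}-O(L^{1/3}).\tag{11}$$

*Step 2: approximating $1/R$.* The function $u(\omega)=\ln|R(e^{i\omega})|$ is the convolution of a nonnegative function with the Poisson kernel $p_r$. Direct differentiation gives $|p_r'|\le2p_r/(1-r)$ and $|p_r''|\le10p_r/(1-r)^2$, and $u$ inherits both inequalities. Hence
$$|(e^{-2u})''|\le\frac{(16u^2+20u)e^{-2u}}{(1-r)^2}\le6L^{4/3}.$$
Write $|R|^{-2}=\sum_{k\in\mathbb Z}\nu_kz^k$ on the circle. By Cauchy–Schwarz and Parseval, $\sum_{k>L}|\nu_k|\le6L^{-1/6}$. On the circle, define
$$\tilde R(z)=\frac1{R(z)}-R(1/z)\sum_{k>L}\nu_kz^k=R(1/z)\sum_{k\le L}\nu_kz^k .$$
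The first expression has no negative powers and has constant term $e^{-g}$. The second has no powers above $L$. So $\tilde R$ is a real polynomial of degree at most $L$. Furthermore $|\tilde R-1/R|\le6L^{-1/6}|R|$ on the circle, and hence on the disc by the maximum principle.

*Step 3: the window.* Take $F=(R+\tilde R)/2$, so that $F(0)=\cosh g$. For real $\varphi$,
$$\frac{2(F-\cos\varphi)}R=\Big(1-\frac{e^{i\varphi}}R\Big)\Big(1-\frac{e^{-i\varphi}}R\Big)+\frac{\tilde R-1/R}R .$$
On the closed disc the right side has modulus at least $(1-1/\lambda)^2-6L^{-1/6}$, which is bounded away from zero for large $L$. Thus $1+aW$ is stable for every $a\in[K_1,K_2]$, and $|1+aW(1)|/R(1)$ is bounded below uniformly in $a$ and $L$. Apply (11) and let $\tau\uparrow g$. ∎

## VIII. Regret Analysis of the Product Window

**Lemma 2.** Under (6), the polynomial $P=1+aW$ in (7) is stable. With $H=(1-z)/(1-(1-\beta)z)$, on the unit circle we have
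$$|1-P^{-1}|\le1+\eta,\qquad \langle|1-P^{-1}|^2\rangle\le32\beta,\qquad |P|^{-2}\le64|H|^2+\frac{25\cdot4^{-m}}{(\beta n)^2}.$$

*Proof.* Let $U=\frac1n\sum_{k=0}^{n-1}z^k$. For $z=e^{i\omega}$,
$$\Phi=\frac{z(1-U)}{1-z},\qquad \operatorname{Re}\Phi=\frac{n|U|^2-1}2,\qquad |U|=\left|\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\right| .$$
Thus $\operatorname{Re}\Phi\ge-\frac12$ on the closed disc, and both $q=1+\beta\Phi$ and $S=1+10\Phi/n$ are stable. By (6),
$$|q|^2\ge\tfrac12+\beta^2|\Phi|^2,\qquad |S|^j\ge1-5m/n\ge\tfrac12\quad(0\le j\le m).$$
It follows that $|1-S^{-m}|\le|S-1|\sum_{j=1}^m|S|^{-j}\le\eta\beta|\Phi|$. Therefore
$$|1-P^{-1}|=\frac{|\beta\Phi+1-S^{-m}|}{|q|}\le(1+\eta)\frac{\beta|\Phi|}{|q|},\tag{12}$$
which proves the first bound.

Put $y=|1-z|$. Then $|\Phi|\le2/y$ and $|1-(1-\beta)z|^2\le y^2+\beta^2$. So (12) gives
$$|1-P^{-1}|^2\le\frac{32\beta^2}{y^2+8\beta^2}\le\frac{32\beta^2}{|1-(1-\beta)z|^2}.$$
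The right side has mean $32\beta/(2-\beta)$, which proves the second bound.

If $\pi/n\le|\omega|\le\pi$, then $|U|\le3/4$ and $|\Phi|\ge1/(4y)$. Hence $|P|^{-2}\le64y^2/(8y^2+\beta^2)\le64|H|^2$. If $|\omega|\le\pi/n$, then $|U|\ge2/\pi$ and $\operatorname{Re}\Phi\ge n/5-1/2$. Hence $|q|\ge\beta n/5$ and $|S|\ge2$. This proves the third bound. ∎

**Theorem 3.** Under Conditions 1–3 and (6), the product window satisfies, for every $T$,
$$\frac{\mathcal R(T)}T\lesssim\frac\beta{c^2}+c^2+\frac{\Delta_T}{\beta T}+\frac{4^{-m}}{(\beta n)^2}.$$

*Proof.* Let $N_s=\xi_s+\nabla f_s(X_s)/a$. Conditions 1 and 2 give
$$\|N_s\|^2\le\Big(1-\frac{2K_1}a+\frac{K_2^2}{a^2}\Big)\|\xi_s\|^2=(1-4\eta)\|\xi_s\|^2,$$
so $\|N_s\|\le(1-2\eta)\|\xi_s\|$. Substituting $Y=a(N-\xi)+b+Z$ in $\xi=\phi+WY$ yields
$$\xi=P^{-1}\phi+(1-P^{-1})(N+b/a+Z/a).$$

Write $\|x\|_T^2=\mathbb E\sum_{s\le T}\|x_s\|^2$, which is finite for all these sequences. By causality, Parseval and Lemma 2, the filter $1-P^{-1}$ increases this norm by a factor of at most $1+\eta$. Since the $Z_s$ are martingale differences,
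$$\|(1-P^{-1})Z\|_T^2\le32\beta Td\sigma^2/c^2 .$$
Using (3) and $(1+\eta)(1-2\eta)\le1-\eta$, we get
$$\eta\|\xi\|_T\le\|P^{-1}\phi\|_T+\frac{\sqrt{dT}}a\Big(2K_2c+\frac{\sigma\sqrt{32\beta}}c\Big).\tag{13}$$

To bound the first term, set $\phi_s=0$ for $s>T$. The coefficients of $H$ have absolute sum $2$, so $\|(H\phi)_s\|\le2K$. The total variation of $\phi$ is at most $2K\Delta_T$, so $\sum_s\|(H\phi)_s\|\le2K\Delta_T/\beta$. Parseval and the third bound of Lemma 2 now give
$$\|P^{-1}\phi\|_T^2\le\frac{256K^2\Delta_T}\beta+\frac{25\cdot4^{-m}K^2T}{(\beta n)^2}.$$
Combine this with (13) and (2). ∎

The same bound holds if regret is also charged at the probes $X_s\pm c\mathbf e_i$. To keep the actions in $\mathcal D$, one can play the projection $\Pi X_s$, probe around it, and store $Y_s-a(X_s-\Pi X_s)$. The proof then applies with $N_s=\Pi X_s-\theta_s+\nabla f_s(\Pi X_s)/a$.

## IX. Regret Analysis of Arbitrary Windows

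**Lemma 3.** In the notation of Section VI-C, let $\det P$ be stable.

(a) For matrix weights, $\|P(1)^{-1}\|\ge\exp\big(-\frac{1+V}2-\sqrt{LV}\big)$.

(b) For monotone scalar weights, $P(1)\le4+5LV$.

*Proof.* (a) Let $u=\frac1d\ln|\det P|$, so that $\langle u\rangle=0$. The AM–GM inequality for singular values gives $e^{-2u}\le\frac1d\|P^{-1}\|_F^2$. Hence
$$\langle(2u-1)^+\rangle\le\langle e^{-2u}-1+2u\rangle\le V .$$
Apply Lemma 1(b) to $e^{-d/2}\det P$, with $n=dL$ and $\tau=dV/2$. This gives $u(1)\le\frac{1+V}2+\sqrt{LV}$. Finally, $\|P(1)^{-1}\|\ge e^{-u(1)}$.

(b) We may assume $P(1)\ge4$. Let $\bar p=(P(1)-1)/L$. It suffices to show that $V\ge\bar p/5$.

Suppose first that the weights are nonincreasing, and let $r=1/(1+\bar p)$. Chebyshev's sum inequality gives
$$P(r)\ge1+\bar p\sum_{k=1}^Lr^k=2-r^L\ge7/4 .$$
By Cauchy–Schwarz,
$$(3/7)^2\le\big(1-1/P(r)\big)^2\le\frac{Vr^2}{1-r^2}\le\frac V{2\bar p},$$
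as required.

Now suppose that the weights are nondecreasing. In (4), let $j$ be the largest index with $P_j(1)<P(1)/2$. For $k>j$ we have $P_k(1)-1\ge L\bar p/3$. If the coefficients $p_1,\dots,p_k$ of such a $P_k$ are nondecreasing, then $\rho_k=p_k\ge\bar p/3$. The nonconstant coefficients of $P_{k-1}$ are
$$\frac{p_i-\rho_kp_{k-i}}{1-\rho_k^2},\qquad 1\le i<k,$$
and these are again nondecreasing. By downward induction, $\rho_k\ge\bar p/3$ for all $k>j$. By (5), $\sum_{k>j}\rho_k\ge\ln(P(1)/P_j(1))>\ln2$, and so
$$V\ge\sum_k\rho_k^2\ge\frac{\bar p\ln2}3\ge\frac{\bar p}5 .\qquad∎$$

**Theorem 4.** Uniformly in $L\ge2$ and $\delta\in[0,1]$,
$$\inf_{w,\,c}\mathcal R_\delta(w,c)\asymp\frac{\ln L}{\sqrt L}+\delta^{1/3},\qquad \inf_{w\text{ monotone},\,c}\mathcal R_\delta(w,c)\asymp L^{-2/5}+\delta^{1/3}.$$
The first relation also holds when matrix weights are allowed.

*Proof. Upper bounds.* For bounded $L$ take $w=0$. For large $L$ apply Theorem 3 with $c=\beta^{1/4}$. For the first bound choose
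$$m=\lceil\ln L\rceil,\qquad n=\Big\lfloor\frac L{m+1}\Big\rfloor,\qquad \beta=\max\Big\{\frac{20m}{\eta n},\frac{\delta^{2/3}}2\Big\}.$$
For the second choose $m=0$, $n=L$ and $\beta=\frac12\max\{L^{-4/5},\delta^{2/3}\}$.

*Lower bounds.* Use the notation and Gaussian noise of Section VI-C, with $a=(K_1+K_2)/2$. Let $\mathcal D$ contain the ball of radius $2K_0$ about $\theta^0$.

*Step 1: reduction to quadratics.* For $\|\theta-\theta^0\|\le K_0$ put
$$f^\pm(x)=-\frac a2\|x-\theta\|^2\pm\frac{a\mu c^2}{\pi\cos\pi\mu}\,\sin\frac{\pi(x(1)-\theta(1))}c .$$
Here $0<\mu\le\min\{K_0,1/4\}$ is a constant with $a\pi\mu/\cos\pi\mu\le(K_2-K_1)/2$. These functions are smooth, their Hessians have spectrum in $[-K_2,-K_1]$, and their maximizers are $\theta\pm\mu c\mathbf e_1$. So they belong to $\mathcal C$.

The sine has period $2c$ and cancels in every central difference. Hence $X_s$ has the same law under $f^+$, under $f^-$ and under the quadratic alone. By (2), the mean of the two regrets in round $s$ is at least
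$$\tfrac{K_1}2\big(\mathbb E\|X_s-\theta\|^2+\mu^2c^2\big).$$
If $\det P$ is not stable, this gives $\mathcal R_\delta=\infty$. Otherwise choose $\theta$ with $\|P(1)^{-1}(x_0-\theta)\|\ge K_0\|P(1)^{-1}\|$. By (9),
$$\mathcal R_\delta\gtrsim\|P(1)^{-1}\|^2+V/c^2+c^2\ge\|P(1)^{-1}\|^2+\sqrt V.\tag{14}$$

*Step 2: the window length.* If $\sqrt{LV}\ge\frac18\ln L$, the last term of (14) is at least $\ln L/(8\sqrt L)$. Otherwise $V\le1$, and Lemma 3(a) gives
$$\|P(1)^{-1}\|^2\ge e^{-2}L^{-1/4}\gtrsim\ln L/\sqrt L .$$
For monotone weights, either $\sqrt V\ge L^{-2/5}$, or Lemma 3(b) gives $P(1)^{-2}\ge L^{-2/5}/81$.

*Step 3: the changes.* Let $\delta>0$, and split time into blocks of length $\lceil1/\delta\rceil$. On block $i$ use the quadratic with maximizer $\theta^0+\epsilon_iK_0\mathbf e_1$, where the $\epsilon_i$ are independent uniform signs. Then $\Delta_T\le1+\delta T$.

Consider the round of block $i$ that comes $j\ge0$ steps after its start. By (8), $\xi_s$ equals
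$$-\epsilon_iK_0(I+h_1+\dots+h_j)\mathbf e_1$$
plus a term independent of $\epsilon_i$. Since $\|h_1+\dots+h_j\|\le\sqrt{jdV}$, we have $\mathbb E\|\xi_s\|^2\ge K_0^2/4$ whenever $4jdV\le1$. This covers a fraction at least $\min\{1,\delta/(8dV)\}$ of each block. Together with (2) and (14), it gives
$$\mathcal R_\delta\gtrsim\sqrt V+\min\{1,\delta/V\}\ge\delta^{1/3}.\qquad∎$$

The rate $\delta^{1/3}$ announced in Theorem 2 of [1] is therefore attainable by a sliding window, and no weights improve on it. As $\delta\to0$, the shortest window that attains it has length of order $\delta^{-2/3}\ln^2(1/\delta)$. With monotone weights the required length is of order $\delta^{-5/6}$.

## References

[1] R. Singh and T. Banerjee, "Kiefer-Wolfowitz algorithm is asymptotically efficient for a class of non-stationary bandit problems," arXiv:1702.08000, 2017.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.

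[3] J. Schneider and K. Vodrahalli, "Online learning with bounded recall," *ICML*, 2024. arXiv:2205.14519.

[4] Y. C. Papo, "Bias-variance tradeoff in a sliding window implementation of the stochastic gradient algorithm," arXiv:1910.11868, 2019.

[5] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

[6] B. Hu and L. Lessard, "Control interpretations for first-order optimization methods," arXiv:1703.01670, 2017.

[7] V. Ugrinovskii, I. R. Petersen and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[8] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[9] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.

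[10] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.
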